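# AGE REPLACEMENT WITH ONE UNIT PER STAGE: THE EXPONENT 1/8 FOR SCALE EQUIVARIANT RECURSIONS

Claude

*Autonomous unpublished manuscript*

Running Heading: One unit per stage

AMS Subject Classification: Primary 62L20; Secondary 90B25, 62L12.

Keywords and phrases: age replacement policy, stochastic approximation, equivariance, lower bound, Lie bracket.

## ABSTRACT

The Frees-Ruppert estimator of the optimal replacement age stores only its current value, but it needs two independent units at every stage. We determine what is lost with one unit per stage. We consider all scale equivariant recursions that store only the current estimate and keep no unit beyond a fixed multiple of it. The life distribution is smooth, has a unimodal cost with a nondegenerate minimum, and satisfies a condition of log-concavity type met by the Weibull laws. Among strongly consistent recursions of this kind, the supremum of the exponents $\beta$ for which the rate $n^{-\beta}$ is attainable is exactly $1/8$. With two units, every $\beta<1/2$ is attainable. The lower bound allows arbitrary measurable, randomized and time-varying updates, and it holds on a finite set of distributions close to a Weibull law.

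## §1 Introduction and Summary

Suppose that units with independent lifetimes, each having distribution function $F$ and survival function $S=1-F$, are put into service one after another. A unit is exchanged at cost $C_1$ when it fails, or at cost $C_2$ when it reaches age $t$, where $C_1>C_2>0$. In the long run the cost per unit time is

$$R(t)=\{C_1F(t)+C_2S(t)\}\Big/\int_0^tS(u)\,du. \tag{1.1}$$

The problem is to find the minimizer $\phi^*$ of $R$ while the units are in use, without knowing $F$.

Bather (1977) gave a strongly consistent sequential solution. Frees and Ruppert (1985) gave a stochastic approximation procedure that carries a single number from one stage to the next. It is strongly consistent, and its error has order $n^{-r/(2r+1)}$ when the density has $r$ derivatives. Each stage uses two units, because the equation for $\phi^*$ is quadratic in $F$ and its products are estimated from independent lifetimes. We ask whether the second unit can be dispensed with.

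Some restriction is needed, since one real number can carry earlier observations in its remote digits. We require that the procedure not depend on the unit in which time is measured. Put $\phi=\log\phi^*$, let $Y_n$ be the logarithm of the $n$th lifetime, and let $\phi_n$ estimate $\phi$. A *one-unit rule* with margin $b\in[0,\infty)$ is a recursion

$$\phi_{n+1}=\phi_n+\psi_n(W_n,\Xi_n),\qquad W_n=\min(Y_n-\phi_n,\,b). \tag{1.2}$$

Here $\phi_1$ is any real number, the $\Xi_n$ are i.i.d. randomizing variables independent of the lifetimes, and the $\psi_n$ are arbitrary measurable functions. This is the general scale equivariant update when the $n$th unit is observed up to age $e^{\phi_n+b}$ at most. A *two-unit rule* uses two such observations $W_{1n},W_{2n}$ at each stage. The Frees-Ruppert recursion is a two-unit rule if their transformation is taken to be $g=\exp$ and their correction term is divided by $e^{\phi_n}$.

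The closest earlier work concerns a single fixed loss or estimating function. A functional determined by such a function of one observation has convex level sets (Lambert, Pennock and Shoham, 2008). Casalaina-Martin et al. (2017) bound the number of observations required by studying the degree of the level sets, and Lemma 4.1 below is in their spirit. These results do not settle the question for (1.2), where $\psi_n$ changes with $n$. Alternating between motions produces a net motion along their Lie bracket, a device familiar in extremum seeking control (Dürr et al., 2013), and brackets are nonlinear in $F$. Recent work on learning replacement policies, such as Ganesaraman and Kulkarni (2026), concerns regret and does not restrict storage in this way.

We show that the optimal exponent for strongly consistent one-unit rules is $1/8$, under assumptions A1-A3 of §3. In §2 a motion toward $\phi$ is built from three rounds of bracketing. §3 gives the procedures and the theorems. §4 constructs distributions near the Weibull for which two rounds do not suffice. The theorems of §3 are proved in §5.

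## §2 A preliminary result

Let $G(x)=F(e^x)$, $p=G'$ and $\nu(x)=\mathbf E\min(e^{Y_1-x},1)$. Then $\nu'=1-G-\nu$, and the derivative of $R(e^x)$ is $e^{-x}M(x)/\nu(x)^2$, where

$$M=(C_1-C_2)\,p\,\nu-(1-G)\{C_2+(C_1-C_2)G\}. \tag{2.1}$$

Define also

$$w=(p')^2-pp'',\qquad H=(w')^2-ww''. \tag{2.2}$$

For functions $U,V$ of $x$, write $[U,V]=UV'-U'V$. Let $\exp(V)$ denote the time-one map of the equation $\dot x=V(x)$.

Call $1,\nu,G,p,p',p''$ the *basic functions*. A *word* is a finite list of *letters* $\sigma_1B_1,\dots,\sigma_\ell B_\ell$, with each $\sigma_l$ real and each $B_l$ basic. Its *partial products* are the maps $\exp(\sigma_lB_l)\circ\cdots\circ\exp(\sigma_1B_1)$, and the last of these is its *product*. In this section, remainder bounds hold uniformly in $x$, together with their derivatives of any fixed order.

**Theorem 2.1**

*There are words indexed by $s\in(0,1]$, not depending on $F$, that have $O(s^{-3})$ letters and coefficients $O(s)$ and satisfy the following. If $p$ and each of its derivatives is bounded, then as $s\to0$ all partial products are $x+O(s)$, and the product is $x-sH(x)M(x)+O(s^2)$.*

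Proof:

Let $\mathcal L_1$ be the linear span of the basic functions. Let $\mathcal L_{j+1}$ be spanned by $\mathcal L_j$ and the brackets of pairs of its members. We regard these as formal expressions, with coefficients that do not depend on $F$. Direct expansion gives

$$2U[V',Z']=[U',[V,Z]]-[V',[Z,U]]-[Z',[U,V]], \tag{2.3}$$

$$2HUV=[w'U,wV]+[w'V,wU]. \tag{2.4}$$

(Identity (2.3) is a relative of the Wronskian identities for vector fields on the line; see Razmyslov, 1994.)

Now $w=[p',p]$ and $w'=[p'',p]$. Take $(V,Z)=(p,G)$ and $(p',G)$ in (2.3). This shows that $wU$ and $w'U$ lie in $\mathcal L_3$ for every $U$ in the span of $1,\nu,G,p$. By (2.1) and (2.4), $HM\in\mathcal L_4$.

It therefore suffices to prove the following claim. For $V\in\mathcal L_j$ and $q\ge2$ there are words, indexed by $s\ne0$, with $O(|s|^{1-j})$ letters, coefficients $O(s)$, partial products $x+O(s)$, and product $\exp(sV)+O(s^q)$.

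We use two product formulas (Suzuki, 1990; Childs and Wiebe, 2013, Theorem 2). For noncommuting $u,v$ and any $q$, each of $e^{s(u+v)}$ and $e^{\pm s^2(uv-vu)}$ agrees through order $s^q$ with a finite product of factors $e^{asu}$ and $e^{asv}$, with real constants $a$. By Taylor's formula with $u=U\,d/dx$ and $v=V\,d/dx$, the corresponding compositions of flows are $\exp(s(U+V))+O(s^{q+1})$ and $\exp(\pm s^2[U,V])+O(s^{q+1})$.

The claim is trivial for basic functions and passes to scalar multiples. Suppose it holds for $U$ and $V$ with index $j$. Substituting their words in the first formula proves it for $U+V$ with index $j$.

For the bracket, put $J=\lceil1/|s|\rceil$ and $\sigma=(|s|/J)^{1/2}$, which has the order of $|s|$. The second formula gives a word with $O(|s|^{1-j})$ letters and product $\exp((s/J)[U,V])+O(\sigma^{q+1})$. Repeat this word $J$ times. Each repetition has product $x+O(s^2)$. Hence compositions of up to $J$ repetitions are $x+O(s)$, and the errors add up to $O(s^q)$. This proves the claim for $[U,V]$ with index $j+1$. □

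## §3 The sequential procedures and asymptotic results

Both procedures have margin $b=0$, so a surviving unit is replaced exactly at the estimated optimal age. Fix $\epsilon\in(0,1/4)$ and an integer $r\ge2+12/\epsilon$. For $j=0,1,2$ choose a polynomial $k_j$ with

$$\frac1{l!}\int_{-1}^0u^lk_j(u)\,du=\mathbf I(l=j),\qquad 0\le l<r.$$

Given $s\in(0,1]$, put $c=s^{\epsilon/3}$. From $W=\min(Y-x,0)$, estimate the basic functions at $x$ by

$$\hat1=1,\quad \hat\nu=e^W,\quad \hat G=\mathbf I(W<0),\quad \widehat{p^{(j)}}=c^{-1-j}k_j(W/c)\,\mathbf I(-c<W<0).$$

If $p^{(r)}$ is bounded, Taylor's formula gives, uniformly in $x$ and for each basic $B$,

$$\hat B=O(s^{-\epsilon}),\qquad \mathbf E\hat B=B(x)+O(s^4). \tag{3.1}$$

Let $s_i=i^{-(1-\epsilon)}$. The two-unit procedure uses $s=s_n$ at stage $n$ and sets

$$\phi_{n+1}=\phi_n-s_n\big[(C_1-C_2)\hat p(W_{1n})\hat\nu(W_{2n})-\{1-\hat G(W_{1n})\}\{C_2+(C_1-C_2)\hat G(W_{2n})\}\big]. \tag{3.2}$$

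The one-unit procedure runs in cycles. Cycle $i$ uses $s=s_i$ and reads the word of Theorem 2.1 in order. Each letter $\sigma B$ occupies $m_i=\lceil s_i^{-4-2\epsilon}\rceil$ consecutive stages, at each of which

$$\phi_{n+1}=\phi_n+(\sigma/m_i)\,\hat B(W_n). \tag{3.3}$$

The schedule is fixed in advance, so (3.3) has the form (1.2).

The assumptions are as follows.

A1. The density $p$ is positive and infinitely differentiable, and it and each of its derivatives is bounded.

A2. For some real $\phi$, $(x-\phi)M(x)>0$ for all $x\ne\phi$, and $M'(\phi)>0$.

A3. $H(x)>0$ for all $x$.

Remarks: A2 says that the cost is unimodal with a nondegenerate minimum. A3 holds if $\log p$ and $\log w$ have negative second derivatives. In §4 all three assumptions are verified for the Weibull laws with increasing failure rate.

The first theorem is a benchmark. It is a variant of the result of Frees and Ruppert, included because their assumptions exclude $g=\exp$.

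**Theorem 3.1**

*Under A1 and A2, the two-unit rule (3.2) satisfies $n^{1/2-2\epsilon}(\phi_n-\phi)\to0$ a.s., for every starting value.*

**Theorem 3.2**

*Under A1-A3, the one-unit rule (3.3) satisfies $n^{(1-2\epsilon)/8}(\phi_n-\phi)\to0$ a.s., for every starting value.*

**Theorem 3.3**

*Let $F_0$ be a Weibull distribution with shape parameter greater than one, and let $b\ge0$ and $\varepsilon_0>0$. There is a finite set $\mathcal F$ of distributions satisfying A1-A3, with failure rates between $1-\varepsilon_0$ and $1+\varepsilon_0$ times that of $F_0$, that has the following property. If $\beta>1/8$, then no one-unit rule with margin $b$ satisfies*

$$\phi_n\to\phi\ \text{ a.s.}\qquad\text{and}\qquad \phi_n-\phi=O_p(n^{-\beta}) \tag{3.4}$$

*under every $F\in\mathcal F$.*

A rule with margin $0$ is also a rule with margin $b$, so Theorems 3.2 and 3.3 give

**Corollary 3.4**

*Fix $b\ge0$. The supremum of those $\beta$ for which some one-unit rule with margin $b$ satisfies (3.4) under every $F$ obeying A1-A3 is $1/8$. The same holds for $e^{\phi_n}$ as an estimator of $\phi^*$.*

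In particular, no strongly consistent one-unit rule attains any of the exponents $r/(2r+1)$ on this class. The loss is due to the restriction on storage, since (3.2) can be run on one machine by remembering a single earlier observation.

The exponent has an informal explanation. An iterate confined to an interval of width $\tau$ can afford noisy steps of total length about $\tau n^{1/2}$. Each round of bracketing costs a factor $\tau$, and three rounds are needed. Convergence therefore requires $\tau^4n^{1/2}$ to be at least of order one.

Procedure (3.3) is meant to establish sharpness and is not proposed for small samples. We do not decide whether $\beta=1/8$ itself is attainable, or whether A3 can be removed from the corollary.

## §4 The Weibull example

Take $F_0(t)=1-\exp(-t^\kappa)$ with $\kappa>1$; by equivariance the scale is immaterial. Put $u=t^\kappa=e^{\kappa x}$ and $\Gamma_0(u)=1-e^{-u}$. For a distribution of the form $G(x)=\Gamma(u)$, the failure rate is $\lambda(t)=\kappa t^{\kappa-1}\Gamma'(u)/\{1-\Gamma(u)\}$. With $\omega=-\partial_u(u\,\partial_u\log\Gamma')$, calculation gives

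$$w=\kappa^2u\,p^2\omega,\qquad H=\kappa^2u\,w^2\{2\omega-\partial_u(u\,\partial_u\log\omega)\}. \tag{4.1}$$

For $\Gamma_0$ we have $\omega=1$, so A3 holds, and A1 is clear. The derivative of $M(\log t)/S(t)$ is $(C_1-C_2)\lambda'(t)\int_0^tS$. Hence, when $\lambda'>0$ and $\lambda\to\infty$, this ratio increases from $-C_2$ to $\infty$ and A2 holds.

The same calculations apply to any smooth $\Gamma$ that vanishes at $0$, equals $\Gamma_0$ outside a fixed bounded interval, and is close enough to $\Gamma_0$ in $C^5$. Such a $\Gamma$ satisfies A1-A3, and its failure rate is uniformly close in ratio to that of $F_0$.

Let $\phi_0$ be the optimal log-age for $F_0$. Let $\chi$ be smooth with compact support, and equal to $1$ for $0\le u\le\exp\{\kappa(\phi_0+b+2)\}$. For $\theta\in\mathbf R^d$ put

$$\Gamma_\theta(u)=\chi(u)\sum_{j=1}^d\theta_ju^j+\{1-\chi(u)\}\Gamma_0(u).$$

Choose $d\ge3$ large, and let $\Theta$ be a small open ball about the vector of Taylor coefficients of $\Gamma_0$. Then every $\theta\in\Theta$ gives a distribution that satisfies A1-A3 and the failure rate condition of Theorem 3.3. Its optimum $\phi(\theta)$ is within $1$ of $\phi_0$.

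Fix $\theta^0\in\Theta$ and change the unit of time so that $\phi(\theta^0)=0$. This multiplies each coordinate of $\theta$ by a constant, and we keep the same notation. Write

$$y_j=\theta_je^{j\kappa x},\qquad j=1,\dots,d.$$

For $x\le b+1$,

$$G=\sum y_j,\qquad p=\sum j\kappa\,y_j,\qquad \nu=1-\sum\frac{y_j}{j\kappa+1}. \tag{4.2}$$

Thus $M$ is a quadratic polynomial in $y$. In it the monomial $y_j^2$ has the nonzero coefficient $(C_1-C_2)/(j\kappa+1)$. Moreover $\phi(\theta)=0$ exactly when this polynomial vanishes at $y=\theta$.

For a polynomial $V$ in $y$, let $\|V\|$ be the sum of the absolute values of its coefficients. Let $\mathcal P$ be the space of real polynomials that have degree at most two in each variable separately and do not contain the monomial $y_1^2$.

**Lemma 4.1**

*There are $\theta^1,\dots,\theta^L\in\Theta$ with $\phi(\theta^l)=0$, and a constant $K$, such that $\|V\|\le K\max_l|V(\theta^l)|$ for all $V\in\mathcal P$.*

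Proof:

As $\mathcal P$ has finite dimension, it is enough to show that a member $V$ vanishing on $\{\theta\in\Theta:\phi(\theta)=0\}$ is zero.

Since $d\ge3$, the linear parts of the three functions in (4.2) are independent. So $p,\nu,G$ extend to a system of affine coordinates. Divide by $M$, regarded as a polynomial of degree one in $p$. This gives $\nu^aV=MQ_1+Q_2$ for some integer $a$, with $Q_2$ free of $p$. Near $\theta^0$, where $\nu>0$, the set $M=0$ is a graph over an open set of the other coordinates. Hence $Q_2=0$. As $\nu$ does not divide $M$, we get $V=MQ$ for a polynomial $Q$.

But $M$ has degree two in every $y_j$, so $Q$ is constant. Comparing coefficients of $y_1^2$ gives $Q=0$. □

Finally, take $\phi^+>0$ so small that $\theta^+_j=\theta^0_je^{-j\kappa\phi^+}$ defines a point of $\Theta$, with $\phi(\theta^+)=\phi^+$. The set $\mathcal F$ of Theorem 3.3 consists of the distributions indexed by $\theta^0,\theta^1,\dots,\theta^L$ and $\theta^+$.

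## §5 Appendix

We prove the two upper bounds and then the lower bound. The letter $K$ denotes a positive constant that may change from line to line.

Besides Doob's inequality, we use two standard bounds for a martingale with differences $d_i$. If $|d_i|\le c_i$ for constants $c_i$, its maximum modulus exceeds $t$ with probability at most $2\exp\{-t^2/(2\sum c_i^2)\}$ (Azuma-Hoeffding). Its fourth moment is at most $K[\mathbf E\{\sum\mathbf E(d_i^2\mid\text{past})\}^2+\sum\mathbf Ed_i^4]$ (Rosenthal; see Hall and Heyde, 1980). We also use the following.

**Theorem 5.1** (Robbins and Siegmund, 1971)

*Let $Z_i,a_i,b_i,c_i$ be nonnegative and adapted to a filtration $\mathbf G_i$, with $\mathbf E(Z_{i+1}\mid\mathbf G_i)\le(1+a_i)Z_i+b_i-c_i$. Almost surely on $\{\sum(a_i+b_i)<\infty\}$, $Z_i$ has a finite limit and $\sum c_i<\infty$.*

**Lemma 5.2**

*Let $V$ be bounded and continuous, with $(x-\phi)V(x)>0$ for $x\ne\phi$ and $V'(\phi)>0$. Let $x_i$ be adapted to $\mathbf G_i$, and suppose that for large $i$*

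$$x_{i+1}=x_i-s_iV(x_i)+\Delta_i+r_i,$$

*where $\mathbf E(\Delta_i\mid\mathbf G_i)=0$, $\mathbf E(\Delta_i^2\mid\mathbf G_i)\le Ks_i^a$ with $a\le3$, and $\mathbf E(r_i^2\mid\mathbf G_i)\le Ks_i^4$. If $0<2\gamma<(1-\epsilon)a-1$, then $i^\gamma(x_i-\phi)\to0$ a.s.*

Proof:

With $e_i=x_i-\phi$,

$$\mathbf E(e_{i+1}^2\mid\mathbf G_i)\le\{e_i-s_iV(x_i)\}^2+Ks_i^2|e_i-s_iV(x_i)|+Ks_i^a. \tag{5.1}$$

The right side is at most $(1+Ks_i^2)e_i^2-2s_ie_iV(x_i)+K(s_i^2+s_i^a)$. By Theorem 5.1, $e_i^2$ converges and $\sum s_ie_iV(x_i)<\infty$. Since $\sum s_i=\infty$, the limit is zero.

There are $c_0,\delta>0$ such that, for large $i$ and $|e_i|\le\delta$, the right side of (5.1) is at most $(1-c_0s_i)e_i^2+Ks_i^a$. Also $(1+1/i)^{2\gamma}(1-c_0s_i)\le1$ for large $i$, and $\sum i^{2\gamma}s_i^a<\infty$. For each large $i_0$, apply Theorem 5.1 to

$$i^{2\gamma}e_i^2\,\mathbf I(|e_l|\le\delta\text{ for }i_0\le l\le i).$$

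It follows that $i^\gamma e_i$ is bounded a.s. As $\gamma$ may be increased slightly, the lemma follows. □

**Proof of Theorem 3.1**

By (3.1) and the independence of the two units, Lemma 5.2 applies with $V=M$, $a=2-2\epsilon$ and $\gamma=1/2-2\epsilon$. □

**Proof of Theorem 3.2**

Let $x_i$ be the estimate at the start of cycle $i$, and write $s=s_i$ and $m=m_i$. The cycle has $O(s^{-3}m)$ stages. By (3.1), a stage belonging to the letter $\sigma B$ satisfies

$$\phi_{n+1}=\exp(\sigma B/m)(\phi_n)+\xi_n+O(s^5/m+s^2/m^2),$$

where $\xi_n$ is a martingale difference bounded by $Ks^{1-\epsilon}/m$. Over the cycle, the squares of these bounds sum to $O(s^3)$ and the remainders sum to $O(s^2)$.

Let $\Phi_n$ be the composition of the maps $\exp(\sigma B/m)$ over the stages of the cycle that precede $n$. By Theorem 2.1, $\Phi_n$ and its inverse are within $O(s)$ of the identity in $C^2$. Expanding $\Phi_{n+1}^{-1}$ about $\exp(\sigma B/m)(\phi_n)$ and summing gives

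$$\Phi_n^{-1}(\phi_n)=x_i+D_n+O(s^2). \tag{5.2}$$

Here $D_n$ is a martingale within the cycle, with differences bounded by $Ks^{1-\epsilon}/m$. Let $\Delta_i$ be its final value. By Theorem 2.1,

$$x_{i+1}=x_i-s\,H(x_i)M(x_i)+\Delta_i+O(s^2+s|\Delta_i|).$$

Lemma 5.2, with $V=HM$ and $a=3$, gives $x_i-\phi=o(i^{-(1-2\epsilon)})$ a.s.

By the Azuma-Hoeffding inequality, $\max|D_n|$ exceeds $s_i$ in cycle $i$ with probability at most $2\exp\{-1/(Ks_i)\}$, which is summable. So (5.2) shows that a.s. $\phi_n-x_i=O(s_i)$ throughout cycle $i$. Finally, cycle $i$ has $O(s_i^{-7-2\epsilon})=O(i^7)$ stages, so a stage $n$ in that cycle has $n\le Ki^8$. □

For the lower bound we need a deterministic lemma. Regard a polynomial in $y$ as an entire function of $x$ through $y_j=\theta_je^{j\kappa x}$. Differentiation in $x$ acts as $\sum j\kappa y_j\,\partial/\partial y_j$. Hence the bracket of two polynomials is a polynomial whose coefficients do not depend on $\theta$. The bracket of two monomials is a multiple of their product, and it is zero if they are equal.

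**Lemma 5.3**

*There are $K,\eta_0>0$ with the following property. Let $T_i(x)=x+\alpha_i+h_i(x)$ be a finite sequence of maps, where the $\alpha_i$ are real constants and the $h_i$ are real linear forms in $y$, neither depending on $\theta$. Suppose that*

$$|\alpha_i|\le\tau,\qquad\sum\|h_i\|^2\le\tau^2,\qquad\eta:=\tau+\tau^3\sum\|h_i\|\le\eta_0.$$

*Suppose also that for $\theta=\theta^1,\dots,\theta^L$, the orbit $x_{i+1}=T_i(x_i)$ started at $0$ stays in $[-\tau,\tau]$. Then for every $\theta\in\Theta$ and every complex $x$ with $|x|\le3$, the orbit started at $x$ stays within $K\eta$ of $x$.*

Proof:

We remove the motion by successive changes of variable, as in the expansions of Fer and Wilcox (see Blanes et al., 2009).

Let $V,h$ be small polynomials of bounded degree, let $\zeta$ be a small number, and let $z$ lie in a fixed disc. Put

$$z^+=z+h(z)+\zeta,\qquad x=\exp(-V)(z),\qquad x^+=\exp(-V-h)(z^+).$$

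Then

$$x^+=x+\tfrac12[V,h](x)+\tfrac13[V,[V,h]](x)+\zeta+O\big(\|V\|^3\|h\|+\|V\||\zeta|+\|h\|^2+|\zeta|^2\big). \tag{5.3}$$

To see this, let $E_t=\exp(tV)$ and $h^{[t]}=(h\circ E_t)/E_t'$. By variation of constants, the part of $x^+-x$ that is linear in $(h,\zeta)$ equals

$$h^{[1]}(x)-\int_0^1h^{[t]}(x)\,dt+\zeta/E_1'(x).$$

Since $\partial_th^{[t]}=[V,h]^{[t]}$, expansion in $t$ gives (5.3).

Let $\Lambda\ge1$ be a constant to be chosen, and take $\eta_0$ small in terms of $\Lambda$. In particular $\Lambda^2\tau\le1$. Until $\Lambda$ is chosen, implied constants do not depend on it. Divide the indices into consecutive stretches, each maximal subject to $\sum\|h_i\|\le\Lambda^{-3}\tau^{-2}$. There are at most $1+2\Lambda^3\tau^2\sum\|h_i\|$ stretches. It is therefore enough to show that, within one stretch, an orbit starting in $|x|\le4$ moves by at most $K\tau$.

Number the stretch from $0$. Define polynomials, not depending on $\theta$, by

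$$V_i^0=\sum_{l<i}\alpha_l,\qquad V_i^a=\sum_{l<i}h_l^a\quad(a=1,2,3),$$

$$h_i^1(x)=h_i(x+V_i^0),\qquad h_i^2=\tfrac12[V_i^1,h_i^1],\qquad h_i^3=\tfrac12[V_i^2,h_i^2]+\tfrac13[V_i^1,[V_i^1,h_i^1]].$$

Here $V_i^0$ is constant, $V_i^1$ is a linear form, and $V_i^2$ is a combination of the $y_jy_{j'}$ with $j\ne j'$. The monomials of $V_i^3$ have total degree three or four, and degree at most two in each variable. Thus

$$V_i:=V_i^0+V_i^1+V_i^2+V_i^3\in\mathcal P,\qquad\|V_i^a\|\le\|V_i\|.$$

We prove by induction that $\|V_i\|\le\Lambda\tau$. Assume this for all $l<i$. Then $\|V_i\|=O(\Lambda\tau)$, and $\|h_l^a\|=O((\Lambda\tau)^{a-1}\|h_l\|)$ for $l<i$. For an orbit $x_l$ with $|x_0|\le4$, put

$$z_l^0=x_l-V_l^0,\qquad z_l^a=\exp(-V_l^a)(z_l^{a-1}),\qquad e_l=(\Lambda\tau)^3\|h_l\|+\|h_l\|^2.$$

We have $z_{l+1}^0=z_l^0+h_l^1(z_l^0)$. Three applications of (5.3) give, for $l<i$,

$$z_{l+1}^1=z_l^1+h_l^2(z_l^1)+\tfrac13[V_l^1,[V_l^1,h_l^1]](z_l^1)+O(e_l),$$

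$$z_{l+1}^2=z_l^2+h_l^3(z_l^2)+O(e_l),\qquad z_{l+1}^3=z_l^3+O(e_l).$$

Since $\sum e_l\le2\tau$, we obtain $z_i^3=x_0+O(\tau)$. Undoing the changes of variable gives $x_i=z_i^3+V_i(z_i^3)+O(\Lambda^2\tau^2)$. Therefore

$$x_i=x_0+V_i(x_0)+O(\tau). \tag{5.4}$$

In particular, the induction keeps all these points in a fixed disc, as (5.3) requires.

Apply (5.4) to the $L$ orbits that stay in $[-\tau,\tau]$. It shows that the polynomial $V_i$ is $O(\tau)$ at $y=\theta^1,\dots,\theta^L$. By Lemma 4.1, $\|V_i\|\le K_0\tau$, where $K_0$ does not depend on $\Lambda$. The choice $\Lambda=\max(1,K_0)$ closes the induction, and (5.4) then gives $|x_i-x_0|\le K\tau$. □

**Proof of Theorem 3.3**

Suppose that a one-unit rule satisfies (3.4) on $\mathcal F$. Put $\tau_n=n^{-\beta'}$ with $1/8<\beta'<\beta$. Then $\phi_n=o_p(\tau_n)$ under $\theta^0,\dots,\theta^L$. We show that under $\theta^+$ the rule has positive probability of remaining near $0$ forever.

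*Step 1: a single stage.* By (4.2), given $\phi_n=x\in[-1,1]$, the law of $W_n$ is the unit mass at $b$ plus $\sum_jy_j\mu_j$. Here $\mu_j$ has density $j\kappa e^{j\kappa z}$ on $z<b$ and mass $-e^{j\kappa b}$ at $b$. In particular, $\mu_j$ has total mass zero.

Let $\mathbf P_*$ refer to the case $\theta=\theta^0$, $x=0$. For all $\theta\in\Theta$ and $|x|\le1$, the density of $W_n$ is comparable to $e^{\kappa z}$, and its mass at $b$ is bounded below. So its law lies between $K^{-1}$ and $K$ times its law under $\mathbf P_*$. Each $|\mu_j|$ is also at most $K$ times the latter law.

Say that a *jump* occurs at stage $n$ if $|\psi_n|>\tau_n$. Define

$$\bar\psi_n=\psi_n\mathbf I(|\psi_n|\le\tau_n),\qquad\pi_n=\mathbf P_*(|\psi_n|>\tau_n),\qquad v_n^2=\operatorname{Var}_*\bar\psi_n.$$

Under $\theta^0$ we have $\phi_{n+1}-\phi_n=o_p(\tau_n)$. By the comparison of laws, $\psi_n/\tau_n\to0$ in $\mathbf P_*$-probability. Thus

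$$\pi_n\to0,\qquad v_n^2\le\mathbf E_*\bar\psi_n^2=o(\tau_n^2). \tag{5.5}$$

Given $\phi_n=x\in[-1,1]$, the probability of a jump is comparable to $\pi_n$, and the variance of $\bar\psi_n$ is comparable to $v_n^2$. The mean of $\bar\psi_n$ is $\alpha_n+h_n(x)$, where $|\alpha_n|\le\tau_n$ and $h_n$ is a linear form in $y$. The coefficients of $h_n$ are integrals against the $\mu_j$, so they are unchanged when a constant is subtracted from $\bar\psi_n$. Hence

$$\|h_n\|\le Kv_n. \tag{5.6}$$

Put $T_n(x)=x+\alpha_n+h_n(x)$ and $\Phi_{n,i}=T_{i-1}\circ\cdots\circ T_n$. Let $\xi_n=\bar\psi_n-\alpha_n-h_n(\phi_n)$ when $|\phi_n|\le1$, and $\xi_n=0$ otherwise. The $\xi_n$ are martingale differences with $|\xi_n|\le2\tau_n$.

*Step 2: regular intervals.* Fix a small $\delta<\phi^+/5$. Call an interval of stages $[N,N']$ *regular* if

(i) $|\Phi_{N,n}(x)-x|\le\delta$ for $N\le n\le N'$, all $\theta\in\Theta$ and all complex $|x|\le2$;

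(ii) $\sum_{N\le i<N'}\pi_i\le\delta$;

(iii) $\sum_{n\le i<N'}v_i^2\le\delta\tau_n^2$ for $N\le n<N'$.

Consider a regular interval with $N$ large. By Cauchy's estimates, $\Phi_{N,n}$ has an inverse $\Psi_n$ on $[-3/2,3/2]$, with

$$|\Psi_n(x)-x|\le\delta,\qquad\tfrac12\le\Psi_n'\le2,\qquad|\Psi_n''|\le1.$$

Write $\tilde\phi_n=\Psi_n(\phi_n)$. We have $\Psi_{i+1}\circ T_i=\Psi_i$ on $[-1,1]$. So if $|\phi_i|\le1$ and there is no jump at stage $i$, then

$$\big|\tilde\phi_{i+1}-\tilde\phi_i-\Psi_{i+1}'(T_i(\phi_i))\,\xi_i\big|\le\xi_i^2. \tag{5.7}$$

We claim that under every $\theta\in\Theta$, given any past with $|\phi_n|\le1/2$, the event

$$|\phi_i|\le1\ \text{ and }\ |\tilde\phi_i-\tilde\phi_n|\le\tau_n/10\quad\text{for all }n\le i\le N' \tag{5.8}$$

has conditional probability at least $1/2$.

By (ii), a jump from a point of $[-1,1]$ occurs with probability at most $K\delta$. By (iii) and the inequalities of Doob and Markov, the partial sums of the martingale terms in (5.7) and of the $\xi_i^2$ are all at most $\tau_n/20$ in modulus, except with probability $K\delta$. Off these exceptional events, (5.8) follows by induction on $i$. Choosing $\delta$ small proves the claim.

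In Steps 3-5 we show that, on a regular interval, (i)-(iii) in fact hold with $o(1)$ in place of $\delta$. All limits are as $N\to\infty$, uniformly in $N'$ and in the intermediate indices.

*Step 3: improvement of (i).* Let $N\le n\le i\le N'$ and $\theta=\theta^l$ with $1\le l\le L$. The event $\{|\phi_n|\le\tau_n,\ |\phi_i|\le\tau_n\}$ has probability $1-o(1)$, so it meets the event (5.8). This gives the deterministic inequality $|\Psi_i(0)-\Psi_n(0)|\le5\tau_n$. Applying $\Phi_{N,i}$ yields

$$|\Phi_{n,i}(0)|\le10\tau_n.$$

We may therefore apply Lemma 5.3, with $\tau=K\tau_n$, to the maps $T_i$ with $n\le i<\min(2n,N')$. By (5.6), (iii) and the Cauchy-Schwarz inequality, $\sum\|h_i\|\le Kn^{1/2}\tau_n$ over this range. So these maps move every point of the disc $|x|\le3$ by at most

$$K(\tau_n+n^{1/2}\tau_n^4).$$

Since $\beta'>1/8$, the sum of these bounds over $n=N,2N,4N,\dots$ is $o(1)$. This improves (i).

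*Step 4: improvement of (ii).* Work under $\theta^0$. Consider the first $n\in[N,N']$, if any, at which

$$|\phi_n|\le1/2\quad\text{and}\quad|\tilde\phi_n-\Psi_{N'}(0)|>\tau_n/5.$$

From such a time, (5.8) forces $|\phi_{N'}|>\tau_{N'}/20$. The probability that such a time exists is thus at most $2\mathbf P(|\phi_{N'}|>\tau_{N'}/20)=o(1)$.

By strong consistency, $|\phi_n|\le1/2$ for all $n\ge N$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,

$$|\phi_{n+1}-T_n(\phi_n)|\le2|\tilde\phi_{n+1}-\tilde\phi_n|\le4\tau_n/5\quad\text{for all }N\le n<N'.$$

By (5.5) and the comparison of laws, $T_n(x)-x=o(\tau_n)$ uniformly on $[-1,1]$. So with probability $1-o(1)$ the process stays in $[-1/2,1/2]$ and makes no jump. That event has probability at most $\prod_{N\le n<N'}(1-\pi_n/K)$. It follows that $\sum_{N\le n<N'}\pi_n=o(1)$.

*Step 5: improvement of (iii).* Still under $\theta^0$, let $N\le n<N'$ and $n'=\min(2n,N')$. Put

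$$D=\sum_{n\le i<n'}\Psi_{i+1}'(T_i(\phi_i))\,\xi_i.$$

Since $\mathbf P(|\phi_i|\le1)\ge1/2$, we have $\operatorname{Var}D\ge K^{-1}\sum_{n\le i<n'}v_i^2$. By (iii) and Rosenthal's inequality, $\mathbf ED^4\le K\tau_n^4$.

Step 4 and (5.7) give

$$D=\tilde\phi_{n'}-\tilde\phi_n+O_p(\tau_n^2)=\Psi_{n'}(0)-\Psi_n(0)+o_p(\tau_n).$$

Thus $D/\tau_n$ is bounded in $L^4$ and differs from a nonrandom quantity by $o_p(1)$. Its variance therefore tends to zero, so $\sum_{n\le i<n'}v_i^2=o(\tau_n^2)$. Summing over the ranges that start at $n,2n,4n,\dots$ improves (iii).

*Step 6: conclusion.* The interval $[N,N]$ is regular. By (5.5) and (5.6), adding one stage changes the quantities in (i) and (ii) by $o(1)$, and that in (iii) by $o(\tau_n^2)$. So for a sufficiently large fixed $N$, Steps 3-5 show that regularity of $[N,N']$ implies regularity of $[N,N'+1]$. Hence $[N,N']$ is regular for every $N'$.

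For large $N$, the event $\{|\phi_N|\le\delta\}$ has positive probability under $\theta^0$. It also has positive probability under $\theta^+$, because both life densities are positive. Apply (5.8) under $\theta^+$ with $n=N$, and let $N'\to\infty$. With positive probability,

$$|\phi_i|\le3\delta+\tau_N/10\le4\delta<\phi^+\quad\text{for all }i\ge N.$$

This contradicts $\phi_i\to\phi^+$ a.s. □
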